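# A time-reversal criterion and capacity limits for superpositions of separated trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle can cross several noisy regions in superposition. If the regions are spatially separated, their environments may be entangled but cannot communicate. Here we study which evolutions of a finite-dimensional message can then occur, and how much information they can carry.

A superposition of channels can arise in this way only if its interference terms, read backwards in time, also belong to a superposition of channels. This semidefinite condition is sufficient up to error $\epsilon$ once the particle carries $2\log(1/\epsilon)+O(1)$ idle qubits, independently of the dimension and of the number of paths. Without idle qubits, the distance to the realisable set is uncomputable.

We then bound the classical, quantum and entanglement-assisted capacities of any number of identical lines with arbitrary spatial correlations. The bound is reached within two bits by slightly perturbed lines with a constant number of idle qubits. Finally, we consider particles carrying $n\to\infty$ letters, on lines that each act as $\mathcal A^{\otimes n}$ up to vanishing error. With the most favourable correlations, the quantum capacity per letter is $\max_\rho\min\{H(\rho),H(\mathcal A(\rho))\}$. This holds for every qubit channel and, in any dimension, for a class containing all sufficiently weak noise of full Kraus rank.

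## I. Introduction

Interference survives only as long as the surroundings of a particle hold no record of its path. Landauer taught that erasing information leaves a trace in the surroundings [1]. These two principles meet when an information carrier is processed while it travels along a superposition of trajectories.

Chiribella and Kristjánsson developed a Shannon theory for such carriers [2]. They showed that every superposition of channels can be realised if the environment is routed together with the particle. At the other extreme, the superpositions generated by independent environments are well understood [2–5]. They can filter errors [6], but finitely many independent noisy lines never become noiseless [7].

Between these extremes lies the general situation for separated transmission lines. Each line has its own environment, which stays in place and may be correlated with the others. Ref. [2] introduced this model and established two facts about it. Random-unitary noise can act on the message without disturbing the path, whereas a pure erasure cannot.

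This leaves two questions. The first is to find the principle that separates the possible superpositions from the impossible ones. The second is to find the limits on communication. Both are difficult because the environments have unbounded dimension and can share arbitrary multipartite entanglement.

Here we show that the principle is time reversal. We associate to each superposition a number $\kappa$, given by a semidefinite program, which measures how far its interference terms are from being reversible in time. Up to smoothing and an additive term that depends only on the accuracy, $\log\kappa$ is the number of idle qubits that the particle must carry for the superposition to be realisable (Theorem 1). For a channel that leaves the path undisturbed, this number is its Landauer cost. Some slack is unavoidable: without idle qubits the problem is uncomputable (Theorem 2).

The same principle limits communication. A single measurement on the environments identifies the path, except on a part of the noise that can hardly lower entropy (Theorem 3). For identical lines, only this part can be removed by superposing paths, up to two bits per particle. Conversely, it can be removed if we allow a small perturbation of the lines and a constant number of idle qubits (Theorem 4). For long messages we obtain a single-letter formula for the quantum capacity, optimised over spatial correlations, which covers all qubit channels (Theorem 5).

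The closest mathematical precedent for Theorem 1 is the operator-space Grothendieck theorem [8–10]. For two paths, it can be read as determining the attainable interference term up to a constant factor, with no control over the channels on the individual lines. Theorem 1 treats any number of paths and reproduces the whole evolution to any accuracy. Its proof borrows from [8] the use of Gaussian-type variables with two different covariances, and from [11] a fourth-moment estimate. Small ancillas have also been used to implement single unital channels with heralded failure, in work of Kotowski and Kotowski described in [12]. Our entropy estimates follow Faist, Berta and Brandão [13]. The expression in our capacity formula was found by Smolin, Verstraete and Winter for a different task, in which a helper measures the environment [14].

Section II sets up the framework. Section III characterises the realisable superpositions, Section IV treats communication, and Section V concludes. The proofs are in the Appendices.

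## II. Framework

### A. Superpositions of channels in separated regions

The message enters as a system $M$ of dimension $d$ and leaves as a system $M'$ of finite dimension $d'\ge d$. The path $P$ has basis $|1\rangle,\dots,|N\rangle$. Logarithms are in base 2, $H$ is the von Neumann entropy, and $\Delta(\mathcal A,\mathcal B)=\frac12\|\mathcal A-\mathcal B\|_\diamond$.

A linear map from $M\otimes P$ to $M'\otimes P$ has *block form* if

$$\mathcal S(X\otimes|j\rangle\langle k|)=\mathcal S_{jk}(X)\otimes|j\rangle\langle k| .$$

A *superposition* is a channel of block form. The block $\mathcal S_{jj}$ is the channel on line $j$. The blocks with $j\ne k$ are the *interference terms*.

**Definition 1.** A superposition is *separated* if there are finite-dimensional environments $E_1,\dots,E_N$, a state $\sigma$ of $E=E_1\cdots E_N$, and isometries $V_j:M\otimes E_j\to M'\otimes E_j$ such that

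$$\mathcal S_{jk}(X)=\operatorname{Tr}_E\big[V_j(X\otimes\sigma)V_k^\dagger\big]. \tag{1}$$

Here $V_j$ acts trivially on the environments that the particle does not visit. For $M'=M$ the $V_j$ are unitary, and this is the model of spatially correlated channels of [2].

### B. Idle qubits

We may let the particle carry an extra internal system $L$ of dimension $K$. It starts in a fixed pure state and is discarded after the paths recombine. We call it the *idle system*.

**Definition 2.** $K_\epsilon(\mathcal S)$ is the smallest $K$ for which some separated superposition $\mathcal S'$, with message output $M'\otimes L$, satisfies $\Delta(\operatorname{Tr}_L\circ\,\mathcal S',\mathcal S)\le\epsilon$.

One can always write the Kraus index of $\mathcal S$ into $L$, but this takes up to $\log(Ndd')$ qubits. We write $\mathcal S\otimes\tau_K$ for $\mathcal S$ followed by the preparation of $L$ in the maximally mixed state.

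### C. Reversing the interference terms

**Definition 3.** A *completion* of $\mathcal S$ is a completely positive map $\mathcal B$ of block form with $\mathcal B_{jk}=\mathcal S_{jk}$ for all $j\ne k$. We set

$$\kappa(\mathcal S)=\min_{\mathcal B}\ \max_j\ \|\mathcal B_{jj}(I)\| ,$$

where the minimum runs over completions. We write $\kappa_\epsilon(\mathcal S)$ for the minimum of $\kappa$ over superpositions within distance $\epsilon$ of $\mathcal S$.

Both quantities are semidefinite programs in the Choi matrices.

The condition $\kappa(\mathcal S)\le1$ says that $\mathcal B^\dagger$ is trace non-increasing for some completion. Adding completely positive maps to its diagonal blocks then makes it a channel. So $\kappa(\mathcal S)\le1$ holds exactly when the interference terms of $\mathcal S^\dagger$ are those of a superposition running backwards, from $M'$ to $M$. This is weaker than asking $\mathcal S^\dagger$ itself to be a channel, which is the condition for input-output inversion in [15].

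## III. Superpositions that arise from separated regions

### A. Characterisation

**Theorem 1.** Let $\mathcal S$ be a superposition and $K$ a positive integer.

1. If $\mathcal S$ is obtained from a separated superposition by discarding an idle system of dimension $K$, then $\kappa(\mathcal S)\le K$. In particular, separated superpositions have $\kappa\le1$.
2. For every $\epsilon>\sqrt{\kappa(\mathcal S)/K}$, there is a separated superposition within distance $\epsilon$ of $\mathcal S\otimes\tau_K$.

Consequently, for $\epsilon\ge0$ and $\delta>0$,

$$\kappa_\epsilon(\mathcal S)\le K_\epsilon(\mathcal S),\qquad K_{\epsilon+\delta}(\mathcal S)\le \frac{\kappa_\epsilon(\mathcal S)}{\delta^2}+1 . \tag{2}$$

The proof is in Appendix A. Necessity holds because operators in different regions commute, so an interference term does not change when their order is reversed. For sufficiency, we use the forward and backward evolutions as the two orderings of the second moments of a bosonic field. Their agreement off the diagonal says precisely that the fields in different regions commute.

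### B. Examples

#### 1. Processing the message without disturbing the path

Consider the superposition $\mathcal A\otimes\mathcal I_P$, with any $N\ge2$.

**Corollary 1.** One has $\kappa(\mathcal A\otimes\mathcal I_P)=\|\mathcal A(I)\|$. If $d'=d$ and $0<\epsilon<1/2$, then

$$\lim_{n\to\infty}\frac1n\log K_\epsilon(\mathcal A^{\otimes n}\otimes\mathcal I_P)=\max_\rho\,\big[H(\rho)-H(\mathcal A(\rho))\big]. \tag{3}$$

The proof is in Appendix B. For $d'=d$, the impossibility proved in [2] for pure erasure therefore holds for every non-unital channel.

The quantity $\log\|\mathcal A(I)\|$ is the work cost of $\mathcal A$ in units of $k_BT\ln2$ [16], and the right-hand side of (3) is its thermodynamic capacity [13]. Here they appear without any Hamiltonian or temperature. The entropy removed from the message has to leave with the particle, because otherwise it would mark the path.

#### 2. The output of the quantum SWITCH

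Every superposition is a completion of itself, so every superposition of unital channels has $\kappa\le1$. This includes the output of the quantum SWITCH on unital channels.

In [2], that output is produced by sending both paths through the same two memories. By Theorem 1, paths that share no region reproduce it within $\epsilon$, using an idle system of dimension at most $\epsilon^{-2}+1$. The construction depends on the two channels, so it does not implement the SWITCH as a higher-order map.

#### 3. Absorption interfering with emission

The criterion does not constrain each line separately. Let $M'=\mathbb C^d\otimes\mathbb C^d$, fix a unit vector $|\phi\rangle$ in it, and consider the Kraus operators

$$S_i=|\phi\rangle\langle i|\otimes|1\rangle\langle1|_P+\tfrac1{\sqrt d}\,(I\otimes|i\rangle)\otimes|2\rangle\langle2|_P ,\qquad i=1,\dots,d. \tag{4}$$

Line 1 absorbs the message. Line 2 transmits it and emits a random symbol.

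**Proposition 1.** For $0<\epsilon<1/2$, the superposition (4) has $K_\epsilon\le\epsilon^{-2}+1$. If the state of the environments is required to be separable, accuracy $\epsilon$ needs $K\ge(1-2\epsilon)^2d$.

The proof is in Appendix B. Entangled environments are thus essential to Theorem 1.

### C. The case without idle qubits

It is natural to ask for a sharper criterion that handles $K=1$. No computable one exists.

**Theorem 2.** No algorithm takes as input a unital channel $\mathcal A$, whose Choi matrix has rational real and imaginary parts, and a rational $\epsilon>0$, and computes within $\epsilon$ the distance from $\mathcal A\otimes\mathcal I_P$ to the separated two-path superpositions.

The proof, in Appendix C, is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$ [17]. It uses an encoding of projections into unitary moments in the manner of [18, 19]. A related undecidability result for local operations in quantum field theory appears in [20].

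## IV. Communication through separated regions

### A. The record left by a decrease of entropy

In this section any idle system is counted as part of $M'$. We purify $\sigma$ to a vector $|\Phi\rangle$ and include the purifying system in $E$.

**Theorem 3.** For every realisation (1), there is a POVM $\{X_j\}_{j=1}^N$ on $E$ such that the maps

$$\mathcal T_j(\rho)=\operatorname{Tr}_E\big[(I-X_j)\,V_j(\rho\otimes|\Phi\rangle\langle\Phi|)V_j^\dagger\big]$$

satisfy $\mathcal T_j(I)\le2I$ for every $j$.

The proof is in Appendix D. The measurement guesses the path, and $\mathcal T_j$ describes the events in which the particle took path $j$ and the guess was wrong.

For example, let the message be maximally mixed on a subspace of dimension $D$. The probability that it ends in a given subspace of dimension $D'$ and the guess is wrong is at most $2D'/D$, however many paths there are.

### B. Capacities with arbitrary spatial correlations

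We use the communication model of [2]. Every particle is sent with the same path state $\omega$, independent of the message, and meets a fresh copy of the environments. The receiver gets both message and path. The effective channel is $\mathcal S_\omega(\rho)=\mathcal S(\rho\otimes\omega)$.

Let $\mathsf C$ stand for the classical capacity, the quantum capacity $Q$, or the entanglement-assisted classical capacity $C_E$. Define

$$\mathsf C^{\rm sep}(\mathcal A)=\sup\ \mathsf C(\mathcal S_\omega).$$

The supremum runs over all $N$, all $\omega$, and all separated superpositions with $\mathcal S_{jj}=\mathcal A$ for every $j$.

To state the bounds, split the noise as $\mathcal A=\mathcal T+(\mathcal A-\mathcal T)$, with both parts completely positive. Put $T=\mathcal T^\dagger(I)$ and

$$\mathcal A_{\mathcal T}(\rho)=\sqrt T\rho\sqrt T\ \oplus\ (\mathcal A-\mathcal T)(\rho).$$

In this channel the receiver learns which part occurred, and the noise in the first part is undone. Let $\mathsf C_\lambda(\mathcal A)$ be the maximum of $\mathsf C(\mathcal A_{\mathcal T})$ over all splittings with $\mathcal T(I)\le\lambda I$. The maximum exists by compactness and the continuity of capacities [21].

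**Theorem 4.** For every channel $\mathcal A$ and each of the three capacities:

1. $\mathsf C^{\rm sep}(\mathcal A)\le\mathsf C_2(\mathcal A)+2$.
2. For every $\lambda>0$ there is a channel $\mathcal A'$ with $\Delta(\mathcal A',\mathcal A)\le3\lambda^{1/4}$ and $\mathsf C^{\rm sep}(\mathcal A')\ge\mathsf C_\lambda(\mathcal A)$. Classically correlated environments suffice.

In particular, some channel within $3(2/K)^{1/4}$ of $\mathcal A\otimes\tau_K$ has $\mathsf C^{\rm sep}\ge\mathsf C_2(\mathcal A)$.

The proof is in Appendix E. The two bounds concern slightly different channels, and the second is useful for small $\lambda$. They do not determine $\mathsf C^{\rm sep}$ for one exactly specified channel.

The upper bound has a single-letter consequence. Define

$$Q_{\rm env}(\mathcal A)=\max_\rho\ \min\{H(\rho),\,H(\mathcal A(\rho))\}.$$

**Corollary 2.** $Q^{\rm sep}(\mathcal A)\le Q_{\rm env}(\mathcal A)+4$.

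### C. Examples

For a unital channel one can take $\mathcal T=\mathcal A$. Hence some channel within $3K^{-1/4}$ of $\mathcal A\otimes\tau_K$ has $Q^{\rm sep}=\log d$.

For a pure erasure channel, $Q_{\rm env}=0$. Separated erasure lines carry at most four qubits per particle, in every dimension and for every number of paths.

Without separation there is no such limit. Given $r$ Kraus operators $A_i$, put the operators $\sum_{i'}(u_j)_{ii'}A_{i'}$ on path $j$, where $u_j$ runs over the $r^2$ Heisenberg–Weyl matrices. With a uniform superposition of paths, the complementary channel is constant. Every channel then becomes perfectly correctable.

### D. The quantum capacity for long messages

Now let each particle carry $n$ letters, and require each line to act approximately as $\mathcal A^{\otimes n}$ on all inputs. With no idle system, define

$$Q^\infty(\mathcal A)=\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \frac1n\sup\big\{Q^{\rm sep}(\mathcal A_n):\Delta(\mathcal A_n,\mathcal A^{\otimes n})\le\epsilon\big\}.$$

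**Theorem 5.** Let $d'=d\ge2$. Then $Q^\infty(\mathcal A)\le Q_{\rm env}(\mathcal A)$. Equality holds in each of the following cases:

1. $\mathcal A$ is a qubit channel.
2. The products $A_i^\dagger A_{i'}$ of its Kraus operators span all operators on $M$, and some input state is mapped to $I/d$.

The proof is in Appendix F. Case 2 includes every channel of full Kraus rank that is sufficiently close to the identity.

In these cases, interference between suitably correlated lines is worth exactly as much as a helper who measures the environment and tells the receiver the result [14]. For amplitude damping with decay probability $\gamma$, the formula gives

$$Q^\infty=h\!\left(\frac1{2-\gamma}\right),$$

where $h$ is the binary entropy. At $\gamma=1/2$ the ordinary quantum capacity is zero, while $Q^\infty\approx0.918$.

## V. Conclusions

Spatial separation forces the interference terms of a superposition to be reversible in time. Up to a small error and a constant number of idle qubits, it imposes no other restriction. This yields Landauer's cost as the price of path coherence, capacity bounds for arbitrary spatial correlations, and an exact quantum capacity for long messages over qubit channels.

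Our achievability results choose the correlations favourably, and we have not optimised the number of paths or the size of the environments. We have also not determined $Q^\infty$ outside the cases of Theorem 5. A further open problem is to treat particles that change region between time steps.

## Appendix A: Proof of Theorem 1

We write $\langle x\rangle=\operatorname{Tr}[\sigma x]$.

**Part 1.** Let $V=\sum_jV_j\otimes|j\rangle\langle j|$ realise the separated superposition, and define

$$\mathcal B(X)=\operatorname{Tr}_{LE}\big[\sqrt\sigma\,V(X\otimes I_E)V^\dagger\sqrt\sigma\big].$$

This map is completely positive and has block form. Expand $V_j=\sum_ae_a\otimes v_{ja}$, with $\{e_a\}$ a basis of operators from $M$ to $M'\otimes L$ and $v_{ja}$ acting on $E_j$. Then

$$\mathcal S_{jk}(X)=\sum_{a,b}\langle v_{kb}^\dagger v_{ja}\rangle\operatorname{Tr}_L[e_aXe_b^\dagger],\qquad \mathcal B_{jk}(X)=\sum_{a,b}\langle v_{ja}v_{kb}^\dagger\rangle\operatorname{Tr}_L[e_aXe_b^\dagger].$$

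For $j\ne k$ the operators commute, so $\mathcal B$ is a completion. Since $V_jV_j^\dagger\le I$, we have $\mathcal B_{jj}(I)\le KI$.

**Part 2.** Now let $\{e_a\}$ be a basis of operators from $M$ to $M'$. Greek letters denote pairs $(j,a)$. There is a unique matrix $G$ with

$$\mathcal S_{jk}(X)=\sum_{a,b}G_{kb,ja}\,e_aXe_b^\dagger ,$$

and complete positivity is equivalent to $G\ge0$.

Let $G'\ge0$ be the matrix of an optimal completion. Then $G'-G$ is block diagonal in $j$. After adding a small positive multiple of the identity to $G'$, we may assume that $G'-G$ is invertible and that the corresponding completion $\mathcal B$ satisfies

$$\kappa':=\max_j\|\mathcal B_{jj}(I)\|<\epsilon^2K .$$

*Step 1: the environment.* Diagonalise the $j$-th block of $G'-G$ as $\sum_\mu c_\mu u_\mu u_\mu^\dagger$. Place one bosonic mode in region $j$ for each $\mu$. Let $b_\mu$ be its annihilation operator if $c_\mu>0$, and its creation operator if $c_\mu<0$. Put

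$$z_{ja}=\sum_\mu\sqrt{|c_\mu|}\ \overline{u_\mu(a)}\ b_\mu .$$

Then $[z_\alpha,z_\beta]=0$ and $[z_\beta,z_\alpha^\dagger]=(G'-G)_{\alpha\beta}$. The $z_\alpha$ and their adjoints form a basis of the linear field operators. Prescribe the second moments

$$\langle z_\alpha^\dagger z_\beta\rangle=G_{\alpha\beta},\qquad\langle z_\beta z_\alpha^\dagger\rangle=G'_{\alpha\beta},\qquad\langle z_\alpha z_\beta\rangle=0 . \tag{A1}$$

They are compatible with the commutators. For $x=\sum_\alpha(s_\alpha z_\alpha+\bar t_\alpha z_\alpha^\dagger)$ they give

$$\langle x^\dagger x\rangle=s^\dagger Gs+t^\dagger G't\ge0 .$$

This is the uncertainty relation for a covariance matrix, so a centred Gaussian state with moments (A1) exists [22]. By Wick's formula,

$$\langle z_\alpha^\dagger z_\beta z_\gamma^\dagger z_\delta\rangle=G_{\alpha\beta}G_{\gamma\delta}+G_{\alpha\delta}G'_{\gamma\beta}. \tag{A2}$$

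*Step 2: approximate isometries.* Take $K$ independent copies of this state, and write $\mathbb E$ for the expectation over the environment alone. Define

$$Z_j^{(\ell)}=\sum_ae_a\otimes z_{ja}^{(\ell)},\qquad F_j=\frac1{\sqrt K}\sum_{\ell=1}^K|\ell\rangle_L\otimes Z_j^{(\ell)} .$$

The operator $F_j$ involves only region $j$. By (A1), putting $F_j$ in place of $V_j$ in (1) gives exactly $\mathcal S\otimes\tau_K$.

For one copy, $\mathbb E[Z_j^\dagger Z_j]=\mathcal S_{jj}^\dagger(I)=I$, and (A2) gives

$$\mathbb E\big[(Z_j^\dagger Z_j)^2\big]=I+\mathcal S_{jj}^\dagger\big(\mathcal B_{jj}(I)\big).$$

The operator $F_j^\dagger F_j$ is the average of the $K$ operators $Z_j^{(\ell)\dagger}Z_j^{(\ell)}$. Cross terms factorise by independence, so

$$\mathbb E\big[(F_j^\dagger F_j-I)^2\big]=\frac1K\,\mathcal S_{jj}^\dagger\big(\mathcal B_{jj}(I)\big)\le\frac{\kappa'}K\,I . \tag{A3}$$

*Step 3: finite dimension.* Cut off every mode at $m$ quanta, compressing the operators and the state and renormalising the latter. A Gaussian state has finite moments of all orders in the number operators. Hence all moments of the $z$'s of order at most four converge as $m\to\infty$. The conclusions of Step 2 therefore hold for finite-dimensional environments, up to errors $o(1)$.

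*Step 4: exact isometries.* Since $d'K\ge d$, we can write $F_j=V_j|F_j|$ with $V_j$ an isometry from $M\otimes E_j$ to $M'\otimes L\otimes E_j$. Then

$$(V_j-F_j)^\dagger(V_j-F_j)=(I-|F_j|)^2\le(I-F_j^\dagger F_j)^2 .$$

Take any unit vector $\sum_j\psi_j\otimes|j\rangle$ of a reference system, the message and the path. Let $\Phi$ purify the environment, and put

$$x=\sum_jV_j(\psi_j\otimes\Phi)\otimes|j\rangle,\qquad y=\sum_jF_j(\psi_j\otimes\Phi)\otimes|j\rangle .$$

By (A3), $\|x-y\|^2\le\kappa'/K+o(1)$. Also $\|x\|=1$ and $\|y\|=1+o(1)$, uniformly in the input. The inequality

$$\|xx^\dagger-yy^\dagger\|_1\le(\|x\|+\|y\|)\,\|x-y\|$$

shows that the superposition defined by the $V_j$ is within $\sqrt{\kappa'/K}+o(1)$ of $\mathcal S\otimes\tau_K$. This is below $\epsilon$ for large $m$.

The first inequality in (2) follows from Part 1. For the second, apply Part 2 to a superposition attaining $\kappa_\epsilon$, with $K=\lfloor\kappa_\epsilon/\delta^2\rfloor+1$. ∎

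## Appendix B: Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Let $\mathcal B$ be an optimal completion of a superposition $\mathcal S$, and let $X,Y\ge0$. The matrix with entries $\operatorname{Tr}[Y\mathcal B_{jk}(X)]$ is positive. Its diagonal entries are at most $\kappa(\mathcal S)\|X\|\operatorname{Tr}Y$. Hence

$$\big|\operatorname{Tr}[Y\mathcal S_{12}(X)]\big|\le\kappa(\mathcal S)\,\|X\|\operatorname{Tr}Y. \tag{B1}$$

Taking $X=I$ and $Y$ of rank one gives $\kappa(\mathcal A\otimes\mathcal I_P)\ge\|\mathcal A(I)\|$. The completion $\mathcal B=\mathcal A\otimes\mathcal I_P$ gives equality.

Call the right-hand side of (3) $W$, and let $\rho$ attain it. The input $I/d$ shows that $W\ge0$. Let $X$ be $\rho^{\otimes n}$ restricted to its $\delta$-typical subspace, and let $Y$ be the $\delta$-typical projector of $\mathcal A(\rho)^{\otimes n}$. Then

$$\|X\|\operatorname{Tr}Y\le2^{-n(W-2\delta)},\qquad \operatorname{Tr}[Y\mathcal A^{\otimes n}(X)]\to1 .$$

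For any $\mathcal S$ within $\epsilon$ of $\mathcal A^{\otimes n}\otimes\mathcal I_P$, (B1) now gives $\kappa(\mathcal S)\ge(1-2\epsilon-o(1))2^{n(W-2\delta)}$. With (2), this proves the lower bound.

For the upper bound we use the following result of [13, Secs. 3, 5 and 6]. For every $\delta,\eta>0$ and all large $n$, there is a completely positive trace non-increasing map $\mathcal T_n$ with $\Delta(\mathcal T_n,\mathcal A^{\otimes n})\le\eta$ and $\mathcal T_n(I)\le2^{n(W+\delta)}I$.

Adding the map $X\mapsto\operatorname{Tr}[(I-\mathcal T_n^\dagger(I))X]\,I/d^n$ gives a channel $\mathcal A_n$ within $2\eta$ of $\mathcal A^{\otimes n}$, with $\|\mathcal A_n(I)\|\le2^{n(W+\delta)}+1$. Take $\eta=\epsilon/4$ and apply (2). ∎

**Proof of Proposition 1.** Multiply the first summand of (4) by $d^{-1/2}$ and the second by $d^{1/2}$. This gives a completion with $\mathcal B_{11}(I)=|\phi\rangle\langle\phi|$ and $\mathcal B_{22}(I)=I$. So $\kappa\le1$, and (2) gives the first claim.

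For the second, consider

$$w(\mathcal S)=d^{-3/2}\sum_{i,a}\langle\phi|\,\mathcal S_{12}(|i\rangle\langle a|)\,|a,i\rangle .$$

It is obtained by applying $\mathcal S_{12}$ to half of a maximally entangled state and taking the trace against the partial isometry $d^{-1/2}\sum_{i,a}|a\rangle\langle i|\otimes|a,i\rangle\langle\phi|$. So it changes by at most $2\epsilon$ between superpositions at distance $\epsilon$. For (4) it equals 1.

If the environments are in a pure product state, then $\mathcal S_{12}(X)=\operatorname{Tr}_L[F_1XF_2^\dagger]$ with contractions $F_j$. Thus

$$w=d^{-3/2}\sum_{i,\ell}\langle\phi,\ell|F_1|i\rangle\ \overline{\textstyle\sum_a\langle a,i,\ell|F_2|a\rangle}\,.$$

As vectors indexed by $(i,\ell)$, the two factors have norms at most $\sqrt K$ and $d$. Hence $|w|\le\sqrt{K/d}$. By convexity this holds for all separable states, and so $1-2\epsilon\le\sqrt{K/d}$. ∎

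## Appendix C: Proof of Theorem 2

We use the theorem of [17] in its synchronous form. From a Turing machine one can compute a two-player game with the following properties.

- If the machine halts, there are projective measurements $\{p_{xa}\}_a$ on a finite-dimensional space with $p_{xa}p_{yb}=0$ for every losing tuple $(x,y,a,b)$ whose questions have positive probability.
- Otherwise, no finite-dimensional entangled strategy wins with probability above $1/2$.

*Encoding.* Introduce a symbol $p_{xa}$ for each question and answer, and a symbol $p_{xayb}$ for each such losing tuple. Take one unitary variable $u_0$, and two more, $u_p$ and $u_p'$, for each symbol $p$. Reading $p$ as $(u_0-u_p)/2$, impose

$$u_p'=u_0+(\mathrm i-1)p,\qquad\sum_ap_{xa}=u_0,\qquad p_{xayb}=p_{xa}+p_{yb}. \tag{C1}$$

Each relation has the form $\sum_sc_su_s=0$, where $s$ runs over the unitary variables.

The operators $I-2p$ and $I+(\mathrm i-1)p$ are both unitary exactly when $p$ is a projection. Indeed, unitarity of the first gives $p+p^\dagger=2p^\dagger p$, and unitarity of the second then gives $p=p^\dagger$. So the unitary solutions of (C1) with $u_0=I$ are exactly the projective measurements with the required orthogonality.

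For a positive matrix $C$ with unit diagonal, define the unital channel $\mathcal A_C(|t\rangle\langle s|)=C_{st}|t\rangle\langle s|$. Let $f(C)$ be the distance from $\mathcal A_C\otimes\mathcal I_P$ to the separated superpositions, plus the sum of $c^\dagger Cc$ over the relations (C1). We claim that $\min_Cf(C)=0$ exactly when the machine halts.

*If the machine halts.* Take a solution of (C1) in dimension $m$ and a maximally entangled environment. Put

$$V_1=\sum_s|s\rangle\langle s|\otimes u_s,\qquad V_2=\sum_s|s\rangle\langle s|\otimes u_s^T .$$

These realise $\mathcal A_C\otimes\mathcal I_P$ with $C_{st}=\operatorname{Tr}[u_s^\dagger u_t]/m$, and $f(C)=0$.

*If $f(C)=0$.* Take separated superpositions converging to $\mathcal A_C\otimes\mathcal I_P$, with purified environment states $\Phi$. Write $\approx$ when the difference of two vectors tends to zero along the sequence. The contractions $u_s=\langle s|V_1|s\rangle$ and $w_s=\langle s|V_2|s\rangle$ satisfy

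$$\|u_s\Phi\|\to1,\qquad u_s\Phi\approx w_s\Phi,\qquad\sum_sc_sw_s\Phi\approx0 .$$

We may replace them by their polar unitaries, since $(I-|u|)^2\le I-u^\dagger u$ for a contraction $u$.

Next replace $u_s$ by $u_su_0^\dagger$ and $w_s$ by $w_0^\dagger w_s$. The displayed properties persist, because $u_0^\dagger\Phi\approx w_0^\dagger\Phi$ and the two families commute. Now $u_0=w_0=I$.

Each term of the sequence defines a state on the C\*-algebra generated by two commuting families of unitaries. Take a weak-\* limit point and its GNS representation. There $u_s\Phi=w_s\Phi$ and $u_s^\dagger\Phi=w_s^\dagger\Phi$, so $\Phi$ is cyclic for each family alone.

The operator $\sum_sc_su_s$ annihilates $\Phi$ and commutes with the second family, so it vanishes. The same holds with $w$ in place of $u$. Both families therefore solve (C1), and their measurements win the game with certainty.

To return to finite dimension, put $N_x=\max\{I,\sum_ap_{xa}^\dagger p_{xa}\}$, by functional calculus. In each term of the sequence, let both players use the effects $N_x^{-1/2}p_{xa}^\dagger p_{xa}N_x^{-1/2}$, with the remainder assigned to a fixed answer. These are fixed elements of the C\*-algebra, and they equal $p_{xa}$ in the limit representation. The winning probabilities thus tend to 1, so the machine halts.

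*Conclusion.* The function $f$ is Lipschitz with a computable constant. If the algorithm in the theorem existed, evaluating $f$ on rational nets would compute $\min f$ to any precision. We could then eventually certify $\min f>0$ for every machine that does not halt. This would decide the halting problem. ∎

## Appendix D: Proof of Theorem 3

Let $\{A_{ji}\}_{i=1}^{r_j}$ be linearly independent Kraus operators of $\mathcal S_{jj}$. Then

$$V_j(\psi\otimes\Phi)=\sum_iA_{ji}\psi\otimes w_{ji},$$

where the $w_{ji}$ are orthonormal for each fixed $j$.

Let $P_j$ project onto the support of the reduced state on $E_j$. Expand $V_j$ in an operator basis extending $\{A_{ji}\}_i$. The coefficients of the additional basis elements annihilate $\Phi$, and hence $P_j$. So

$$V_jP_j=\sum_iA_{ji}\otimes z_{ji},\qquad z_{ji}\Phi=w_{ji},$$

with $z_{ji}$ acting on $E_j$.

Define the positive matrices $G_{\alpha\beta}=\langle z_\alpha^\dagger z_\beta\rangle$ and $G'_{\alpha\beta}=\langle z_\beta z_\alpha^\dagger\rangle$. They agree off the diagonal blocks. The diagonal blocks of $G$ are identities. Call those of $G'$ $B_j$, and put $B=\bigoplus_jB_j$. Then

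$$G=G'+I-B\ge I-B . \tag{D1}$$

Moreover, $V_jP_jV_j^\dagger\le I$ gives

$$\sum_{i,i'}(B_j)_{i'i}\,A_{ji}A_{ji'}^\dagger\le I . \tag{D2}$$

Write $G=W^\dagger W$, where $W=(W_1,\dots,W_N)$ has the $w_{ji}$ as columns. Let $\Pi=\bigoplus_j\Pi_j$ be the spectral projector of $B$ for eigenvalues below 1. By (D1),

$$(W\Pi)^\dagger(W\Pi)\ge\Pi(I-B)\ge0 .$$

So there is a contraction $\Gamma$ from $E$ to $\bigoplus_j\mathbb C^{r_j}$ with $\Gamma W\Pi=\sqrt{\Pi(I-B)}$. Its components satisfy $\sum_j\Gamma_j^\dagger\Gamma_j\le I$. Choose a POVM with $X_j\ge\Gamma_j^\dagger\Gamma_j$.

The matrix $Y_j=I-W_j^\dagger X_jW_j$ satisfies $0\le Y_j\le I$ and $\Pi_jY_j\Pi_j\le\Pi_jB_j$. By the pinching inequality,

$$Y_j\le2\big(\Pi_jY_j\Pi_j+\Pi_j^\perp Y_j\Pi_j^\perp\big)\le2\big(\Pi_jB_j+\Pi_j^\perp\big)\le2B_j .$$

Finally, $\mathcal T_j(\rho)=\sum_{i,i'}(Y_j)_{i'i}A_{ji}\rho A_{ji'}^\dagger$. Together with (D2), this gives $\mathcal T_j(I)\le2I$. ∎

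## Appendix E: Proofs of Theorem 4 and Corollary 2

Write $\mathcal F_T(\rho)=\sqrt T\rho\sqrt T$. A completely positive map $\mathcal W$ with $\mathcal W^\dagger(I)=T$ equals $\mathcal F_T$ followed by a channel. To see this, multiply its Kraus operators on the right by $T^{-1/2}$ on the support of $T$, and extend arbitrarily on the kernel.

**Proof of Theorem 4, part 1.** We may assume that $\omega$ is the pure state $\sum_j\sqrt{p_j}|j\rangle$. Any state with the same diagonal is obtained from it by a Schur-product channel on $P$. That channel commutes with $\mathcal S$, so the receiver can apply it.

Take the maps $\mathcal T_j$ of Theorem 3 and put $\mathcal T=\sum_jp_j\mathcal T_j$. This is a splitting of $\mathcal A$ with $\mathcal T(I)\le2I$.

For a fixed state of a reference $R$ and $k$ inputs, let $I[\mathcal N]$ be the mutual information between $R$ and the output of $\mathcal N^{\otimes k}$. By the standard formulas for the three capacities [23], it suffices to prove

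$$I[\mathcal S_\omega]\le I[\mathcal A_{\mathcal T}]+2k .$$

Let $\mathcal N_1$ be $\mathcal S_\omega$ with the outcome of $\{X_j\}$ also given to the receiver. Then $I[\mathcal S_\omega]\le I[\mathcal N_1]$.

Let $\mathcal N_2$ be $\mathcal N_1$ followed by the projective measurement of whether that outcome equals the path. This measurement is an equal mixture of two unitaries, so $k$ classical bits would let the receiver undo it. Hence $I[\mathcal N_1]\le I[\mathcal N_2]+k$.

The branch of $\mathcal N_2$ with a correct guess is $\bigoplus_jp_j(\mathcal A-\mathcal T_j)$. The other branch is a map $\mathcal W$ with $\mathcal W^\dagger(I)=T$. Therefore $\mathcal N_2$ is a post-processing of

$$\mathcal N_3=\sum_jp_j\,\big[\mathcal F_T\oplus(\mathcal A-\mathcal T_j)\big]\otimes|j\rangle\langle j|_J ,$$

and $I[\mathcal N_2]\le I[\mathcal N_3]$.

Discarding $J$ turns $\mathcal N_3$ into $\mathcal A_{\mathcal T}$, whose output we call $O$. Let $\theta$ be the joint state of $R\,O^kJ^k$. Let $\Theta$ be the result of applying $(\mathcal F_T\oplus\mathcal A)^{\otimes k}$ to the input state. Then $\theta\le\Theta\otimes p^{\otimes k}$ and $\operatorname{Tr}\Theta\le2^k$. It follows that

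$$I[\mathcal N_3]-I[\mathcal A_{\mathcal T}]\le I(RO^k;J^k)_\theta\le D\Big(\theta\,\Big\|\,\frac{\Theta}{\operatorname{Tr}\Theta}\otimes p^{\otimes k}\Big)\le k .$$

The four inequalities prove the claim.

**Proof of part 2.** Let $\mathcal T$ attain $\mathsf C_\lambda(\mathcal A)$, and write $\mathcal T=\mathcal N\circ\mathcal F_T$ with $\mathcal N$ a channel. Then $\mathcal N(T)\le\lambda I$. Let $\Pi$ project onto the eigenvalues of $T$ that are at least $\sqrt\lambda$. Then $\mathcal N(\Pi)\le\sqrt\lambda\,I$.

Let $N_i$ be Kraus operators of $\mathcal N$, and put $F=\sum_ig_iN_i\Pi$ with independent standard complex Gaussians $g_i$. Then $\mathbb E[F\rho F^\dagger]=\mathcal N(\Pi\rho\Pi)$. As in (A3),

$$\mathbb E\big[(F^\dagger F-\Pi)^2\big]=\Pi\,\mathcal N^\dagger(\mathcal N(\Pi))\,\Pi\le\sqrt\lambda\,\Pi .$$

Write $F=U|F|$ with $U:M\to M'$ an isometry, and put $\mathcal M(\rho)=\mathbb E[U\rho U^\dagger]$. The argument of Step 4 in Appendix A shows that $\mathcal M-\mathcal N$ has diamond norm at most $2\lambda^{1/4}$ on inputs supported in $\Pi$.

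Also $\|\mathcal F_T-\mathcal F_{\Pi T}\|_\diamond\le2\lambda^{1/4}$ and $\|\mathcal M-\mathcal N\|_\diamond\le2$. Hence $\|(\mathcal M-\mathcal N)\circ\mathcal F_T\|_\diamond\le6\lambda^{1/4}$. So the channel

$$\mathcal A'=\mathcal M\circ\mathcal F_T+(\mathcal A-\mathcal T)$$

is within $3\lambda^{1/4}$ of $\mathcal A$. By Carathéodory's theorem, $\mathcal M$ is a finite mixture of isometries $U_0,\dots,U_{m-1}$, with probabilities $q_x$.

It remains to reveal $x$ to the receiver. We combine correction by classical side information [24], correlated phases [25] and error filtration [6].

Let $R_i$, $i\ge1$, be Kraus operators of $\mathcal A-\mathcal T$. Each of $N\ge m$ environments holds a copy of $x$ and an ancilla in the state $|0\rangle$. Line $j$ applies an isometry extending

$$\psi\otimes|0\rangle\ \mapsto\ e^{2\pi\mathrm i jx/N}\,U_x\sqrt T\psi\otimes|0\rangle+\sum_{i\ge1}R_i\psi\otimes|i\rangle .$$

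Every line implements $\mathcal A'$. Let $\{|f_x\rangle\}$ be the Fourier basis of $P$. With the path prepared in $|f_0\rangle$, the output is

$$\sum_xq_x\,U_x\mathcal F_T(\rho)U_x^\dagger\otimes|f_x\rangle\langle f_x|+(\mathcal A-\mathcal T)(\rho)\otimes\frac IN . \tag{E1}$$

The receiver measures the Fourier basis. For an outcome $x<m$ he undoes $U_x$, and otherwise he declares the second branch. The resulting channel is within $m/N$ of $\mathcal A_{\mathcal T}$. Letting $N\to\infty$ and using continuity [21, 23] gives $\mathsf C^{\rm sep}(\mathcal A')\ge\mathsf C_\lambda(\mathcal A)$.

The last assertion of the theorem follows by using $\mathcal T\otimes\tau_K$ as a splitting of $\mathcal A\otimes\tau_K$, with $\lambda=2/K$. ∎

**Proof of Corollary 2.** Let $\mathcal T(I)\le2I$. For an input $\rho$, put $a=\mathcal F_T(\rho)$, $b=\mathcal T(\rho)$ and $c=(\mathcal A-\mathcal T)(\rho)$. We use $H(x)=-\operatorname{Tr}x\log x$ also for subnormalised operators.

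Data processing under the channel $\mathcal N$ above gives

$$-H(a)-\operatorname{Tr}[\rho\,T\log T]=D(a\|T)\ge D(b\|\mathcal T(I))\ge-H(b)-1 .$$

Since $-t\log t\le1$ on $[0,1]$, we get $H(a)\le H(b)+2$. By concavity, $H(b)+H(c)\le H(b+c)+1$. Hence

$$H(\mathcal A_{\mathcal T}(\rho))=H(a)+H(c)\le H(\mathcal A(\rho))+3 .$$

Mutual information is at most twice either marginal entropy, so $C_E(\mathcal A_{\mathcal T})\le2Q_{\rm env}(\mathcal A)+6$. Now apply Theorem 4 to $C_E$ and use $Q\le C_E/2$. ∎

## Appendix F: Proof of Theorem 5

**Upper bound.** Let $\Delta(\mathcal A_n,\mathcal A^{\otimes n})\le\epsilon$. For an input $\rho_n$, let $\bar\rho$ be the average of its one-letter marginals. Subadditivity, concavity and continuity of the entropy give

$$H(\rho_n)\le nH(\bar\rho),\qquad H(\mathcal A_n(\rho_n))\le nH(\mathcal A(\bar\rho))+\epsilon n\log d+1 .$$

Corollary 2 then yields $Q^\infty\le Q_{\rm env}$.

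For the lower bound, let $V$ be a Stinespring isometry of $\mathcal A$, with complementary channel $\mathcal A^c$. The products $A_i^\dagger A_{i'}$ span all operators exactly when $\mathcal A^c$ is injective.

**Lemma 1.** If $\mathcal A^c$ is injective and $H(\mathcal A(\rho_0))>H(\rho_0)$, then $Q^\infty(\mathcal A)\ge H(\rho_0)$.

**Proof.** We use the following standard facts [13, Sec. 2; 26]. Here $P_\nu$ is the Schur–Weyl projector of a Young diagram $\nu$ with $n$ boxes.

- There are $\mathrm{poly}(n)$ projectors $P_\nu$. They commute with permutations and with every $\rho^{\otimes n}$.
- The rank of $P_\nu$, and the dimension of the corresponding irreducible representation of the symmetric group, are both $2^{nH(\nu/n)}$ up to polynomial factors.
- On $\rho^{\otimes n}$, the event $|H(\nu/n)-H(\rho)|>\delta$ has exponentially small probability, uniformly in $\rho$.
- Every permutation-invariant state is at most $\mathrm{poly}(n)$ times a mixture of states $\rho^{\otimes n}$.

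Put $5\delta=H(\mathcal A(\rho_0))-H(\rho_0)$. Choose an open neighbourhood $\mathcal O$ of $\rho_0$ on which the input and output entropies differ from their values at $\rho_0$ by at most $\delta$.

By injectivity and compactness, the states $\mathcal A^c(\rho)$ with $\rho\notin\mathcal O$ stay a positive distance from $\mathcal A^c(\rho_0)$. Tomography therefore gives a permutation-invariant effect $X$ on the $n$ Stinespring environments with two properties. It accepts the input $\rho_0^{\otimes n}$ with probability tending to 1. It accepts $\rho^{\otimes n}$ with exponentially small probability, uniformly for $\rho\notin\mathcal O$.

Let $\Pi$ be the sum of the input projectors with $H(\nu/n)\le H(\rho_0)+2\delta$. Let $\Pi'$ be the sum of the output projectors with $H(\nu/n)\ge H(\mathcal A(\rho_0))-2\delta$. Define

$$J=\sqrt X\,V^{\otimes n},\qquad J'=\Pi'J\,\Pi .$$

We claim that $\|(J-J')\sqrt{\rho^{\otimes n}}\|_2$ is exponentially small, uniformly in $\rho$. For $\rho\in\mathcal O$, this follows from the third fact and

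$$J-J'=(I-\Pi')J+\Pi'J(I-\Pi).$$

For $\rho\notin\mathcal O$, the norm $\|J\sqrt{\rho^{\otimes n}}\|_2$ is small by the choice of $X$. The corresponding norm for $J'$ is no larger, because $\Pi$ commutes with $\rho^{\otimes n}$.

The operator $(J-J')^\dagger(J-J')$ is permutation invariant, so its norm is attained on a permutation-invariant state. By the fourth fact, $\eta:=\|J-J'\|\to0$.

Let $\mathcal J$ and $\mathcal J'$ be the maps obtained from $J$ and $J'$ by tracing out the environments. The map $(\mathcal J'+\mathcal A^{\otimes n}-\mathcal J)/(1+2\eta)$ is completely positive and trace non-increasing. Add a completely positive map to make it a channel $\widetilde{\mathcal A}_n$. This channel is within $O(\eta)$ of $\mathcal A^{\otimes n}$, and $\mathcal T_n=\mathcal J'/(1+2\eta)$ defines a splitting of it.

The operator $\mathcal T_n(I)$ is permutation invariant and supported in $\Pi'$. Its trace is at most

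$$\operatorname{Tr}\Pi\le\mathrm{poly}(n)\,2^{n(H(\rho_0)+2\delta)} .$$

Each of its non-zero eigenvalues has multiplicity at least $2^{n(H(\mathcal A(\rho_0))-2\delta)}/\mathrm{poly}(n)$. Therefore

$$\lambda_n:=\|\mathcal T_n(I)\|\le\mathrm{poly}(n)\,2^{-n\delta}\to0 .$$

Moreover $\operatorname{Tr}\mathcal T_n(\rho_0^{\otimes n})\to1$. By the gentle measurement lemma and continuity of conditional entropy, the channel $(\widetilde{\mathcal A}_n)_{\mathcal T_n}$ has coherent information $nH(\rho_0)-o(n)$ at $\rho_0^{\otimes n}$. Part 2 of Theorem 4, applied to $\widetilde{\mathcal A}_n$ with $\lambda=\lambda_n$, proves the lemma. ∎

**Lemma 2.** Suppose that $\mathcal A^c$ is injective, and that some state $\rho_*$ of maximal output entropy has $H(\mathcal A(\rho_*))>H(\rho_*)$. Then $Q^\infty(\mathcal A)=Q_{\rm env}(\mathcal A)$.

**Proof.** Let $\rho_t$, $0\le t\le1$, be the segment from a state attaining $Q_{\rm env}$ to $\rho_*$. By concavity, $H(\mathcal A(\rho_t))\ge Q_{\rm env}$ throughout. The function $g(t)=H(\mathcal A(\rho_t))-H(\rho_t)$ is positive at $t=1$.

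If $g(0)>0$, apply Lemma 1 at $t=0$. Otherwise let $t_0$ be the largest zero of $g$, and apply Lemma 1 as $t\downarrow t_0$. In this limit $H(\rho_t)\to H(\mathcal A(\rho_{t_0}))\ge Q_{\rm env}$. ∎

**Case 2.** If $\mathcal A$ is not unital, an input mapped to $I/d$ has entropy below $\log d$, and Lemma 2 applies.

Suppose that $\mathcal A$ is unital. Some pure input $\psi$ has a mixed output. Otherwise the range of $V$ would consist of product vectors, so one tensor factor would be fixed, contradicting either unitality or injectivity.

On the segment from $I/d$ to $\psi$, the entropy increase is non-negative by unitality. It is real analytic away from $\psi$, and positive near $\psi$. It is therefore positive arbitrarily close to $I/d$, and Lemma 1 gives $Q^\infty=\log d$.

**Case 1.** A unital qubit channel is random unitary, and so is its $n$-th tensor power. The construction (E1) with $T=I$ then gives rate 1.

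Let $\mathcal A$ be non-unital. We first show that $\mathcal A^c$ is injective. Otherwise its kernel contains a non-zero traceless Hermitian operator, so two orthogonal inputs give the same environment state. Then $V|1\rangle=(U\otimes I)V|0\rangle$ for a unitary $U$ on the output qubit.

With $\beta=\mathcal A(|0\rangle\langle0|)$, orthogonality gives $\operatorname{Tr}[U\beta]=0$. So $U$ has opposite eigenvalues, and $\beta$ has diagonal $(\frac12,\frac12)$ in the eigenbasis of $U$. Hence $\mathcal A(I)=\beta+U\beta U^\dagger=I$, a contradiction.

Now write the action on Bloch vectors as $r\mapsto\Lambda r+v$, with $v\ne0$. Let $r_*$ minimise $|\Lambda r+v|$ on the Bloch ball, with minimum $\mu$.

- If $\mu=1$, then $Q_{\rm env}=0$ and there is nothing to prove.
- If $\mu=0$, then $r_*\ne0$, so $|r_*|>\mu$.
- If $0<\mu<1$, we can choose $|r_*|=1>\mu$. Indeed, an interior minimiser satisfies $\Lambda^T(\Lambda r_*+v)=0$. Then $\Lambda$ is singular, and we can move along its kernel to the boundary.

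In the last two cases Lemma 2 applies. ∎
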